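# Hardness of Low-Fan-Out Object Placement for Multi-Object Operations, Even with Spare Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

An operation that aggregates several objects must contact every node that stores one of them. When each operation requests two objects, the number of messages can be minimized within a logarithmic factor, given a little spare capacity. We show that this fails for operations of unrestricted size. For every fixed $\varepsilon>0$, unless NP has quasi-polynomial-time algorithms, no polynomial-time algorithm comes within a factor $2^{(\log N)^{1-\varepsilon}}$ of the optimum on instances of size $N$, even if it may overfill every node by that same factor. The result holds for unit-size objects and identical nodes. Under the same assumption, it is hard to tell workloads that a balanced placement serves from a vanishing fraction of the nodes, on average, from workloads that need almost all nodes under every balanced placement. The same hardness factor follows for Minimum $k$-Union and for exact Minimum Hypergraph Bisection.

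## 1 Introduction

A distributed data store saves communication when objects that are requested together are stored together. Zhong, Shen, and Seiferas [20] formulated this as an optimization problem with node capacities. Their analysis covers two-object operations. For larger operations they proposed estimates made of pair costs, and for overloaded nodes they proposed keeping capacity in reserve.

For two-object operations, reserve capacity is known to work. With $t$ objects and $n$ identical nodes, doubling the capacities allows an $O(\sqrt{\log t\log n})$ approximation [12]. This paper asks whether any comparable guarantee exists for general multi-object operations, when the cost is the number of additional nodes that an operation contacts.

The answer is negative, unless NP has quasi-polynomial-time algorithms. The product of the approximation ratio and the capacity violation must be almost polynomial in the instance size. Earlier almost-polynomial lower bounds [17, 18] need stronger assumptions, and they hold the algorithm to the same capacities as the optimum.

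Section 1.1 explains where this cost arises. Section 2 states and proves the result and then discusses related work. Section 3 gives consequences and limitations, and Section 4 summarizes.

### 1.1 Motivating Applications

Consider a query that computes a sum or a maximum over a set of records. Each node reduces its own records to one value, and one of the participating nodes combines these values. The communication is proportional to the number of participating nodes minus one, however many records each node holds. The same quantity counts the messages of a union or an intersection in which each node first combines its local sets.

The number of participating nodes is called the *fan-out*. Storage sharding systems minimize it directly [8]. Fan-out minus one is also the standard connectivity objective of hypergraph partitioning [2].

## 2 Complexity Foundation

### 2.1 Problem Definition and Hardness

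An instance consists of a set $T$ of $t$ unit-size objects, a number $n$ of nodes that divides $t$, and a list $\mathcal Q$ of nonempty subsets of $T$, called operations. Its size is $N=t+|\mathcal Q|$. A placement $f:T\to[n]$ has average fan-out

$$\lambda(f)=\frac1{|\mathcal Q|}\sum_{Q\in\mathcal Q}|f(Q)|$$

and cost $\lambda(f)-1$. Its *slack* $\beta(f)$ is the largest node load divided by $t/n$. It is *balanced* if $\beta(f)=1$.

For $\alpha,\beta\ge1$, an *$(\alpha,\beta)$-algorithm* runs in deterministic polynomial time and returns a placement of slack at most $\beta$. The cost of that placement must be at most $\alpha$ times the least cost of a balanced placement. Logarithms are to base two.

**Theorem 1** *There is an absolute constant $c$ and a deterministic reduction with the following properties. Its input is a 3-CNF formula $\varphi$ on $v\ge3$ variables and integers $b\ge3$, $d\ge1$, $h\ge2$ with $h^d\ge v^{96}$. In time $2^{b(dh)^c}$ it outputs a placement instance. The number $n$ of nodes depends only on $b$ and $d$, and $2^b\le n\le2^{b(2d)^c}$. With $G=2^b$:*

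1. *If $\varphi$ is satisfiable, some balanced placement has $\lambda(f)\le n/G$.*
2. *If $\varphi$ is unsatisfiable, every set of at least $t/(Gn)$ objects meets at least a $1-1/G$ fraction of the operations. Moreover, every placement has $\lambda(f)\ge(1-2/G)\,n/\beta(f)$.*

Sections 2.2 and 2.3 prove Theorem 1. We first derive its main consequence.

**Theorem 2** *(a) For every fixed $\varepsilon\in(0,1)$, there is no $(\alpha,\beta)$-algorithm with $\alpha\beta\le2^{(\log N)^{1-\varepsilon}}$, unless NP has quasi-polynomial-time algorithms.*

*Assume further that, for some $\varepsilon>0$, 3SAT cannot be solved in time $O(2^{v^\varepsilon})$. Then:*

*(b) There is no $(\alpha,\beta)$-algorithm with $\alpha\beta\le N^{1/(\log\log N)^{c+1}}$.*

*(c) There is $\varepsilon'>0$ such that, for infinitely many fixed $n$, instances with $n$ nodes have no $(\alpha,\beta)$-algorithm with $\alpha\beta\le n^{\varepsilon'}$.*

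**Proof:** Run an $(\alpha,\beta)$-algorithm on the instance of Theorem 1, and suppose $\alpha\beta\le2^{b/2}$. If $\varphi$ is satisfiable, the output has $\lambda(f)\le1+\alpha(n/G-1)\le\alpha n/G$, so $\beta(f)\lambda(f)<n/2$. Otherwise $\beta(f)\lambda(f)\ge3n/4$. This decides $\varphi$ in time $2^{O(b(dh)^c)}$. It remains to choose parameters that give $\alpha\beta\le2^{b/2}$ for large $v$.

For (a), take $h=2$, $d=\lceil96\log v\rceil$ and $b=\lceil(\log v)^{c/\varepsilon}\rceil$. Then $\log N=O(b^{1+\varepsilon})$, so $(\log N)^{1-\varepsilon}=o(b)$.

For (b), keep $h$ and $d$ and take $b=\lceil v^{\varepsilon/2}\rceil$. Then $\log N=O(b\log^cv)$ and $\log\log N\ge\log b=\Omega(\log v)$, so $\log(\alpha\beta)=o(b)$.

For (c), fix $d>96c/\varepsilon$ and any $b\ge3$. Take $h=\lceil v^{96/d}\rceil$ and $\varepsilon'=1/(2(2d)^c)$. ■

### 2.2 A Deterministic, Algebraic Reduction

Each object will be a record with $\ell+1$ keys. A satisfying assignment will color every key with a $2\times2$ matrix over a field of size $p$, so that the colors of each object sum to a singular matrix. Only about a $1/p$ fraction of the color combinations can then occur, which makes the objects cluster. For an unsatisfiable formula, the keys will behave almost as if they were independent.

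**Parameters.** Let $c_0\ge1$ be the constant of the low-degree test quoted in Section 2.3. Let $H$ be the least power of two that is at least $6(\ell+1)G$, and set

$$
\begin{aligned}
&\Delta=6d+1,&&\ell=6\Delta(\Delta+1),&&m=4dh+2d+2,\\
&p=(GH)^{\ell+2},&&n=p^{4\ell+3},&&q=p^e,\\
&\eta=p^{-4(\ell+1)}/8,&&\delta=\eta^9/8,&&\rho=(\delta/2)^{c_0},\\
&J=24e,&&s=s_0+J^2,&&\zeta=4s^2\ell\Delta/q,
\end{aligned}
$$

where $s_0=(2dh+2)(2d+2)+1$. We take $e=c_1(\ell+\lceil\log h\rceil)$. Since $\log(1/\rho)=O(\ell\log p)$ and $s=O(d^2h+e^2)$, a large enough absolute integer $c_1$ ensures

$$q\ge(2m\Delta/\delta)^{c_0}\qquad\text{and}\qquad\zeta\le\rho^2/25.\tag{1}$$

Let $F\subseteq K$ be the fields of sizes $p$ and $q$. Both have characteristic two. Fix a basis $\theta_1,\dots,\theta_e$ of $K$ over $F$, and let $\operatorname{tr}:K\to F$ be the trace.

**Step 1: a gap in rank.**

**Lemma 1** *From $\varphi$ one can compute, in polynomial time, homogeneous linear equations over $\mathbb F_2$ on square matrices of order at most $v^{96}$, such that:*

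- *if $\varphi$ is satisfiable, there is a 0/1 solution of rank one;*
- *if $\varphi$ is unsatisfiable, every nonzero solution over $F$ has rank at least 12.*

**Proof:** Regard multilinear polynomials as functions on $\{0,1\}^v$, and write $[\pi]$ for the indicator of a partial assignment $\pi$. Consider the linear functionals $L$ on polynomials of degree at most 96 that vanish on $[\pi]$ whenever $|\pi|\le96$ and $\pi$ falsifies a clause. Associate with $L$ the matrix with entries $L([\pi][\pi'])$, for $|\pi|,|\pi'|\le48$. These matrices form a subspace defined over $\mathbb F_2$, and Gaussian elimination finds its equations. Evaluation at a satisfying assignment gives a 0/1 matrix of rank one.

Now let $\varphi$ be unsatisfiable and $L\ne0$. Choose a smallest set $S$ with $L(x^S)\ne0$, where $x^S=\prod_{i\in S}x_i$.

Suppose $|S|\ge12$. Take the rows $x^A$ and the columns $x^{S\setminus A}$, for $A\subseteq S$ with $|A|=\lfloor|S|/2\rfloor$. By minimality they form a nonsingular diagonal submatrix, of order at least 12.

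Suppose instead $|S|\le11$. Call $\pi$ *live* if $L([\pi])\ne0$. We claim that a live $\pi$ with $|\pi|\le45$ has two mutually inconsistent live extensions, each with at most three more variables.

For any set $X$ of at most three variables, $[\pi]$ is the sum of the indicators of its extensions to $X$, so one of them is live. If the claim fails, this live extension $\pi_X$ is always unique. Summing over the other variables of $X$ shows that $\pi_X$ extends $\pi_{\{i\}}$ for each $i\in X$. Hence one total assignment extends every $\pi_X$. It falsifies a clause, and for the variables $X$ of that clause $\pi_X$ is not live. This contradiction proves the claim.

Start from the all-ones assignment on $S$ and apply the claim 11 times. This gives 12 pairwise inconsistent live assignments, each on at most 44 variables. They index a nonsingular diagonal submatrix. ■

Pad the matrices with entries forced to be zero, so that rows and columns are indexed by $[h]^d$. After removing dependent equations and adding trivial ones, we can index both the entries and the equations by $[h]^{2d}$.

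**Step 2: local checks.** Write a point of $K^m$ as $u=(y,z,\omega)$. Each of $y$ and $z$ consists of $2d$ blocks in $K^h$, and $\omega=(\omega_*,\omega_0,\dots,\omega_{2d})$. Let $\mathbf 1_i$ denote a unit vector, and let $y[j,i]$ be $y$ with its $j$th block $y^{(j)}$ replaced by $\mathbf 1_i$.

For $Y\in(K^h)^d$, let $\operatorname{ev}(Y)$ be the tensor product of the blocks of $Y$. A matrix $M$ defines the form

$$P_M(y)=\operatorname{ev}(Y)^{\mathsf T}M\operatorname{ev}(Y'),\qquad y=(Y,Y').$$

Let $E(y,z)$ be the form, linear in each block, whose coefficients are those of the equations. Here $y$ indexes the entries and $z$ indexes the equations.

For a polynomial $\Pi$ on $K^m$, put $P=\Pi(\cdot,\cdot,\mathbf 1_*)$ and $S_j=\Pi(\cdot,\cdot,\mathbf 1_j)$. The *checks at $u$* are the following, for $1\le j\le2d$:

$$
\begin{aligned}
&\Pi(u)=\omega_*P(y,z)+\textstyle\sum_{i=0}^{2d}\omega_iS_i(y,z),\\
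&P(y,z)=P(y,0),\qquad P(y,z)=\textstyle\sum_{i=1}^h y^{(j)}_iP(y[j,i],z),\\
&S_0(y,z)=E(y,z)P(y,z),\qquad S_j(y,z)=\textstyle\sum_{i=1}^hS_{j-1}(y[j,i],z),\qquad S_{2d}(y,z)=0.
\end{aligned}
$$

They are homogeneous linear equations in the values of $\Pi$ at a list of $s_0$ points.

**Lemma 2** *Each solution $M$ over $K$ gives a polynomial $\Pi_M$ of degree at most $\Delta$ that has $P=P_M$ and passes the checks at every $u$. Here $\Pi_0=0$. Any polynomial of degree at most $\Delta$ that is not of this form passes at no more than a $2\Delta/q$ fraction of the points $u$.*

**Proof:** Each check is a polynomial equation in $u$ of degree at most $2\Delta$. By the Schwartz–Zippel lemma, it suffices to find the polynomials for which all checks hold identically. The second line says that $P=P_M$ for some matrix $M$. The first and third lines then determine the $S_j$ and $\Pi$, and give $\deg\Pi\le6d+1$. The coefficients of $S_{2d}$, as a form in $z$, are the left sides of the equations evaluated at $M$. So the last check says that $M$ is a solution. ■

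**Step 3: frames.** Fix distinct $\tau_1,\dots,\tau_s\in K$. A *frame* $w$ consists of:

- points $u,u'\in K^m$;
- points $Y_1,\dots,Y_J,Y'_1,\dots,Y'_J\in(F^h)^d$;
- a curve $\gamma:K\to K^m$ of degree less than $3s$ whose values at $\tau_1,\dots,\tau_s$ are the *anchors*.

The anchors are the $s_0$ points read by the checks at $u$, followed by the $J^2$ points $((Y_i,Y'_j),0,\mathbf 1_*)$. The frame defines the surface $\Gamma(\tau,\sigma)=\gamma(\tau)+\sigma u'$.

Let $V$ be the space of polynomials $g(\tau,\sigma)$ over $K$ with $\deg_\tau g<3s\Delta$ and $\deg_\sigma g\le\Delta$. Then $\dim V=s\ell/2$, and $\Pi\circ\Gamma\in V$ whenever $\deg\Pi\le\Delta$.

We read $g(\tau_j,0)$ as the value of $g$ at the $j$th anchor. Each check at $u$ thus becomes a linear functional on $V$. The values at the last $J^2$ anchors form a $J\times J$ matrix $\operatorname{grid}(g)$.

A *sample* is a tuple $\xi\in(K^2)^s$. We apply $\Gamma$ and $g$ to samples coordinatewise. Two facts will be used repeatedly.

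- **(F1)** In a uniformly random frame, the values of $\gamma$ at up to $2s$ distinct parameters outside $\{\tau_1,\dots,\tau_s\}$ are uniform and independent. They are also independent of $u,u'$ and the $Y_i,Y'_j$. A list of $2s$ random parameters fails to be of this kind with probability at most $6s^2/q\le\zeta$.
- **(F2)** A nonzero $g\in V$ vanishes at a random point with probability at most $4s\Delta/q\le\zeta$.

**Step 4: objects.** Let $\kappa=(\kappa_1,\kappa_2)$ range over $\{1,2\}^2$. There is one object for each choice of:

- a frame $w$ and samples $\xi_1,\dots,\xi_\ell$;
- vectors $a_i=(a_i^\kappa)_\kappa\in(K^s)^4$, for $1\le i\le\ell$;
- for each $\kappa$, one coefficient in $K$ per check, giving a linear combination $\operatorname{chk}^\kappa\in V^*$ of the checks;
- vectors $r_{j,1},r_{j,2},r'_{j,1},r'_{j,2}\in F^J$, for $1\le j\le e$.

In a uniformly random object, all these choices are independent and uniform. Define functionals on $V$ by

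$$
\nu^\kappa(g)=\operatorname{chk}^\kappa(g)+\sum_{j=1}^e\theta_j\,r_{j,\kappa_1}^{\mathsf T}\operatorname{grid}(g)\,r'_{j,\kappa_2},
\qquad
A^\kappa(g)=\sum_{i=1}^\ell\langle a_i^\kappa,g(\xi_i)\rangle+\nu^\kappa(g).\tag{2}
$$

Key 0 of the object is $(w,(A^\kappa)_\kappa)$, an element of $\Omega_0=\{\text{frames}\}\times(V^*)^4$. For $1\le i\le\ell$, key $i$ is $(\Gamma(\xi_i),a_i)$, an element of $\Omega_i=(K^m)^s\times(K^s)^4$. The *density* of a subset of $\Omega_i$ is its uniform measure.

**Step 5: operations.** Let $R=p^4/H$. Each $|\Omega_i|$ is a power of two and is at least $R$. Identify $\Omega_i$ with a field and fix $R$ distinct elements of it. A *batch* is the list of values of an affine function at these elements. A random batch therefore consists of $R$ pairwise independent uniform keys.

There is one operation for each choice of one batch from each of $\Omega_0,\dots,\Omega_\ell$. It requests every object whose key $i$ lies in the $i$th batch for at least one $i$. By (F1), every element of $\Omega_1$ is the key of some object, so no operation is empty.

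The number $t$ of objects is a power of two and is at least $q^{4s\ell}\ge n$, so $n$ divides $t$. Objects and operations are described by $(dh)^{O(1)}$ elements of $K$. Also $\log q\le b(dh)^{O(1)}$ and $\log n\le b(2d)^{O(1)}$. This gives the time and size bounds of Theorem 1.

### 2.3 The Gap in the Target Value

We begin with the satisfiable case.

**Lemma 3** *If $\varphi$ is satisfiable, some balanced placement has $\lambda(f)\le n/G$.*

**Proof:** Let $M$ be the 0/1 solution of rank one, and let $\Pi=\Pi_M\ne0$. Let $\psi:K\to F$ extract the coefficient of $\theta_1$. Color the keys with $2\times2$ matrices over $F$:

$$
(x,a)\mapsto\big(\psi\langle a^\kappa,\Pi(x)\rangle\big)_\kappa,
\qquad
(w,A)\mapsto\big(\psi A^\kappa(\Pi\circ\Gamma)\big)_\kappa .
$$

For a random key, the color is uniform conditioned on $\Pi(x)\ne0$, or on $\Pi\circ\Gamma\neq0$ for key 0. These conditions fail with probability at most $\Delta/q\le p^{-4}$. So each color has density at most $2p^{-4}$ in each $\Omega_i$.

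The polynomial $\Pi\circ\Gamma$ passes the checks. Its grid $Z$ has entries in $F$ and rank at most one. By (2), the $\ell+1$ colors of an object sum to the matrix $(r_{1,\kappa_1}^{\mathsf T}Z\,r'_{1,\kappa_2})_\kappa$, which is singular. There are at most $2p^3$ singular $2\times2$ matrices. Grouping the objects by their tuple of colors therefore gives at most $2p^{4\ell+3}=2n$ classes.

A random operation meets a given class with probability at most $(\ell+1)R\cdot2p^{-4}\le1/(3G)$. List the objects class by class, and cut the list into $n$ equal segments, one per node. At most $3n$ pairs of a node and a class share an object. The average fan-out is thus at most $3n/(3G)$. ■

For the unsatisfiable case we use the following weak form of the line-point test of Arora and Sudan [1]. A sharper form appears in [6].

**Low-degree test.** *There is an absolute constant $c_0\ge1$ such that the following holds whenever $0<\delta<1$ and $|K|\ge(2m\Delta/\delta)^{c_0}$. Let $\Phi:K^m\to K$. On each line, take the largest fraction of points on which $\Phi$ agrees with a univariate polynomial of degree at most $\Delta$. If the average of this fraction over all lines is at least $\delta$, then $\Phi$ agrees with some polynomial of degree at most $\Delta$ on at least a $(\delta/2)^{c_0}$ fraction of $K^m$.*

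We need its standard list form.

**Lemma 4** *For every $\Phi:K^m\to K$ there are polynomials $\Pi_1,\dots,\Pi_k$ of degree at most $\Delta$, with $k\le5/\rho$, that have the following property. Let $X$ be the set of points where $\Phi$ agrees with some $\Pi_j$. If only agreements outside $X$ are counted, the average in the low-degree test is less than $\delta$.*

**Proof:** List all polynomials of degree at most $\Delta$ that agree with $\Phi$ on at least a $\rho/2$ fraction of the points. Any two of them agree with each other on at most a $\Delta/q\le\zeta$ fraction. If there were $\lceil4/\rho\rceil$ of them, inclusion–exclusion and (1) would give $1\ge2-25\zeta/(2\rho^2)\ge3/2$. This bounds $k$.

Let $\Phi'$ equal $\Phi$ outside $X$ and equal the monomial $x_1^{\Delta+1}$ on $X$. If the conclusion fails, the test gives a polynomial of degree at most $\Delta$ that agrees with $\Phi'$ on a $\rho$ fraction of the points. Points of $X$ account for at most $(\Delta+1)/q\le\rho/2$ of this. So the polynomial is on the list, yet it agrees with $\Phi$ somewhere outside $X$. This is a contradiction. ■

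Call $g\in V$ *suspect* for a frame if three conditions hold: $g\ne0$, $g$ passes the checks, and every matrix $\operatorname{tr}(\theta_j\operatorname{grid}(g))$ has rank less than 12. The trace is taken entrywise.

**Lemma 5** *Let $\varphi$ be unsatisfiable, and fix $\Pi$ of degree at most $\Delta$. Outside an event of probability at most $\zeta$ that depends only on $u$ and the $Y_i,Y'_j$, the polynomial $\Pi\circ\Gamma$ is not suspect.*

**Proof:** The case $\Pi=0$ is trivial. If $\Pi$ is not of the form $\Pi_M$, apply Lemma 2.

Otherwise $\Pi=\Pi_M$ with $M\ne0$. Then $M'=\operatorname{tr}(\theta_jM)$ is nonzero for some $j$. It is a solution over $F$, so its rank is at least 12 by Lemma 1. The grid points have coordinates in $F$, so $\operatorname{tr}(\theta_j\operatorname{grid}(\Pi\circ\Gamma))$ has entries $\operatorname{ev}(Y_i)^{\mathsf T}M'\operatorname{ev}(Y'_{i'})$.

Reveal the $Y_i$ in 12 groups of $2e$. Suppose the rows $\operatorname{ev}(Y_i)^{\mathsf T}M'$ revealed so far have rank less than 12. Choose a vector $z$ that they annihilate and that has $M'z\ne0$. Then $\operatorname{ev}(Y)^{\mathsf T}M'z$ is a nonzero polynomial of degree $d$ in $Y$. Hence the next group fails to raise the rank with probability at most $(d/p)^{2e}\le1/q$.

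The rows thus reach rank 12 except with probability $12/q$. The same argument applies to the columns of the resulting matrix. The total failure probability is at most $24/q\le\zeta$. ■

**Lemma 6** *Let $\varphi$ be unsatisfiable. Choose any $g_w\in V$ for each frame $w$, and any function $\Phi:(K^m)^s\to K$. For a random frame and a random sample $\xi=(\xi^1,\dots,\xi^s)$,*

$$\Pr\big[g_w\text{ is suspect and }g_w(\xi^1)=\Phi(\Gamma(\xi))\big]\le2\delta .$$

**Proof:** Except with probability $\zeta$, the $\tau$-coordinates of $\xi^2,\dots,\xi^s$ are distinct and avoid $\tau_1,\dots,\tau_s$. Condition on such $\xi^2,\dots,\xi^s$ and on their images $x'$ under $\Gamma$. By (F1), $u$ and the $Y_i,Y'_j$ keep their distribution. Also $\xi^1=(\tau,\sigma)$ remains uniform and independent of $w$.

Apply Lemma 4 to $\Phi(\cdot,x')$. The event in the statement implies one of the following three events.

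1. *$g_w(\xi^1)=\Phi(\Gamma(\xi^1),x')$ and $\Gamma(\xi^1)\notin X$.* Except with probability $2\zeta$, $\tau$ is a new parameter and $u'\ne0$. In that case $\Gamma(\tau,\cdot)$ is a uniformly random line, by (F1). The polynomial $g_w(\tau,\cdot)$ has degree at most $\Delta$ and is determined before $\sigma$ is drawn. So this event has probability at most $\delta+2\zeta$.
2. *For some $j$, $g_w\ne\Pi_j\circ\Gamma$ but the two agree at $\xi^1$.* By (F2), this has probability at most $k\zeta$.
3. *Some $\Pi_j\circ\Gamma$ is suspect.* By Lemma 5, this has probability at most $k\zeta$.

The total is at most $\delta+3\zeta+10\zeta/\rho$, which is at most $2\delta$ by (1). ■

The next lemma is the near-independence of the keys.

**Lemma 7** *Let $\varphi$ be unsatisfiable and $p^{-4}\le\mu\le1$. Let $U_i\subseteq\Omega_i$ have density at most $\mu$, for $0\le i\le\ell$. Then at most a $3\mu^{\ell+1}$ fraction of the objects have key $i$ in $U_i$ for every $i$.*

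**Proof:** Let $B_w(A)$ be the indicator of $(w,A)\in U_0$, and let $C_{i,x}(a)$ be the indicator of $(x,a)\in U_i$. Fix a nontrivial additive character $\chi_F$ of $F$, and use $\chi=\chi_F\circ\operatorname{tr}$ for Fourier expansions. The frequencies of $B_w$ are the tuples $\mathbf g=(g^\kappa)_\kappa\in V^4$.

Fix $w$ and the samples, and write $C_i=C_{i,\Gamma(\xi_i)}$. Expand $B_w$ and average over the remaining choices in (2). The conditional probability that all keys lie in their sets equals

$$
\sum_{\mathbf g\in V^4}\widehat B_w(\mathbf g)\,D_w(\mathbf g)\prod_{i=1}^\ell\widehat C_i(\mathbf g(\xi_i)),
\qquad
D_w(\mathbf g)=\mathbb E\,\chi\Big(\sum_\kappa\nu^\kappa(g^\kappa)\Big).\tag{3}
$$

We have $D_w(\mathbf g)=0$ unless all four components pass the checks. If they do, then $D_w(\mathbf g)=\prod_jp^{-\operatorname{rank}Z_j}$, where $Z_j$ is the $2J\times2J$ matrix with blocks $\operatorname{tr}(\theta_j\operatorname{grid}(g^\kappa))$. This follows from $\mathbb E\,\chi_F(r^{\mathsf T}Zr')=\Pr[Zr'=0]$. Consequently,

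$$D_w(\mathbf g)>p^{-12}\ \Longrightarrow\ \text{every nonzero component of }\mathbf g\text{ is suspect}.\tag{4}$$

Let $\Lambda_w$ be the set of nonzero $\mathbf g$ with $|\widehat B_w(\mathbf g)|\ge\eta$. By Parseval's identity, $|\Lambda_w|\le\eta^{-2}$.

*Exceptional events.* We discard three events in the choice of $w$ and the samples.

(i) Evaluation on the first $\ell/2$ samples, or on the last $\ell/2$, is not injective on $V$. Each half has $\dim V$ points. While the kernel is nonzero, each new point lowers its dimension except with probability $4s\Delta/q$. So (i) has probability at most $s\ell\cdot4s\Delta/q=\zeta$.

(ii) Two distinct members of $\Lambda_w$ agree on $\xi_1$ or on $\xi_2$. By (F2), this has probability at most $\eta^{-4}\zeta$.

(iii) Some $\mathbf g\in\Lambda_w$ has $D_w(\mathbf g)>p^{-12}$ and $|\widehat C_1(\mathbf g(\xi_1))|\ge\eta^3$. For each $x$, at most $\eta^{-6}$ frequencies of $C_{1,x}$ have a coefficient that large. Order these lists and the lists $\Lambda_w$, padding them with zeros. Fix a position in each kind of list and an index $\kappa$. Let $g_w$ be component $\kappa$ of the chosen member of $\Lambda_w$. Let $\Phi(x)$ be the first coordinate of component $\kappa$ of the chosen frequency of $C_{1,x}$. By (4), event (iii) implies the event of Lemma 6 for one of these choices. So (iii) has probability at most $4\eta^{-8}\cdot2\delta=\eta$.

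*The nonzero terms.* Outside these events, split the terms of (3) with $\mathbf g\ne0$ into three groups.

- Terms with $\mathbf g\notin\Lambda_w$ total at most $\eta$ in absolute value. Indeed, apply Cauchy–Schwarz to the two halves of the product. Injectivity and Parseval's identity then give $\sum_{\mathbf g}\prod_i|\widehat C_i(\mathbf g(\xi_i))|\le1$.
- Terms with $\mathbf g\in\Lambda_w$ and $D_w(\mathbf g)>p^{-12}$ total at most $\eta^{-2}\eta^3=\eta$.
- The remaining terms total at most $p^{-12}\prod_{i\ge3}\widehat C_i(0)$. Here we use $|\widehat C_i|\le\widehat C_i(0)$ for $i\geq3$. We also use $\sum_{\mathbf g\in\Lambda_w}|\widehat C_1(\mathbf g(\xi_1))\,\widehat C_2(\mathbf g(\xi_2))|\le1$, which holds by Cauchy–Schwarz because (ii) does not occur.

The term $\mathbf g=0$ is nonnegative. The fraction in the lemma is therefore at most

$$
\mathbb E\Big[\widehat B_w(0)\prod_{i=1}^\ell\widehat C_i(0)\Big]
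+p^{-12}\,\mathbb E\Big[\prod_{i=3}^\ell\widehat C_i(0)\Big]
+3\eta+(1+\eta^{-4})\zeta.\tag{5}
$$

*The main terms.* Let $\mu_i$ be the density of $U_i$, and let $m_i(w)=\mathbb E_{\xi_i}\widehat C_i(0)$. By (F1), the images of two independent samples under a random frame are within statistical distance $\zeta$ of two independent uniform tuples. Hence $\mathbb E\,m_i\ge\mu_i-\zeta$ and $\mathbb E\,m_i^2\le\mu_i^2+\zeta$. It follows that $\mathbb E|m_i-\mu_i|\le2\sqrt\zeta$.

Given $w$, the samples are independent, so each $\widehat C_i(0)$ in (5) can be replaced by $m_i(w)$. All factors lie in $[0,1]$, and $\mathbb E\,\widehat B_w(0)=\mu_0$. Thus (5) is at most

$$\mu^{\ell+1}+p^{-12}\mu^{\ell-2}+4\ell\sqrt\zeta+3\eta+(1+\eta^{-4})\zeta .$$

We have $p^{-12}\le\mu^3$. Also $\sqrt\zeta\le\eta^9$ and $\ell\le1/\eta$, so the last three terms sum to at most $8\eta=p^{-4(\ell+1)}\le\mu^{\ell+1}$. ■

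**Proof of Theorem 1:** Part 1 is Lemma 3. For part 2, put $\mu=GHp^{-4}$. Then

$$3\mu^{\ell+1}=\frac3{GHn}<\frac1{Gn}.$$

Take any set of at least $t/(Gn)$ objects. By Lemma 7, for some $i$ their $i$th keys form a set of density greater than $\mu$. By Chebyshev's inequality, a random batch misses that set with probability at most $1/(R\mu)=1/G$. This proves the first assertion.

Now take any placement $f$. Nodes with fewer than $t/(Gn)$ objects hold at most $t/G$ objects in total. So there are at least $(1-1/G)\,n/\beta(f)$ other nodes. Each of them takes part in at least a $1-1/G$ fraction of the operations, which gives $\lambda(f)\ge(1-2/G)\,n/\beta(f)$. ■

### 2.4 Related Work

The guarantee of Zhong, Shen, and Seiferas [20] bounds only the expected load of each node. Putting all objects on one random node meets such a bound at no cost, which is why we bound the actual loads. For two-object operations the problem is then balanced graph partitioning. Besides [12], there is an $O(\log t)$ approximation with any fixed slack above one [4], and an $O(\sqrt{\log t\log n})$ approximation with constant slack for unequal capacities [14].

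Almost-polynomial lower bounds for hypergraph partitioning were obtained by Räcke, Schwartz, and Stotz [18] and by Papp, Anegg, and Yzelman [17]. They come from dense-subgraph problems, through exponential-time hypotheses [15] or conjectures about random instances, and they give the algorithm no extra capacity. With relaxed balance, the Small-Set Expansion Hypothesis rules out constant ratios already for graphs [19]. A recent preprint [16] proves NP-hardness of every constant ratio for uniform sparsest cut. We know of no earlier result that excludes polylogarithmic ratios for fan-out with constant slack under a standard worst-case assumption.

The closest result is that of Khot and Saket [11]. They show that it is hard to distinguish bipartite graphs in which one large set has a small neighborhood from those in which all comparably large sets have almost full neighborhoods. Their gap is an arbitrary constant, and they assume that NP has no subexponential-time algorithms. Theorem 1 gives an almost-polynomial gap by a quasi-polynomial reduction. It also partitions all the objects into sets with small average neighborhood, as placement requires.

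Our proof follows the architecture of Khot's quasi-random PCP [9], on which [11] also builds. That architecture uses homogeneous algebraic constraints, restrictions to curves, and one query into each of several Hadamard tables. The Fourier argument is in the style of Håstad [7], and the checks are a sum-check [13]. Rank-one noise was used by Khot and Saket [10]. Rank gaps from moment matrices are known [5], and we claim no novelty for Lemmas 1, 2 and 4 or for the amplification in Step 5.

The new step is the $2\times2$ array of rank-one noise over a large subfield in (2). It saves a factor of about $p$ in Lemma 3, while a constant rank gap suffices in Lemma 7. As a result, the logarithm of the instance size is linear in the logarithm of the gap.

## 3 Additional Systems Issues

### 3.1 Comparison with Correlation-Oblivious Placement

If $\beta$ divides $n$, any placement that fills $n/\beta$ nodes evenly has slack $\beta$ and fan-out at most $n/\beta$. This requires no knowledge of the workload.

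Fix $\varepsilon>0$, and suppose the workload is promised to have a balanced placement with average fan-out at most $\varepsilon n$. Even then, no polynomial-time algorithm can always find a placement with $\lambda(f)<(1-\varepsilon)\,n/\beta(f)$, unless NP has quasi-polynomial-time algorithms. This follows from Theorem 1 with $G\ge2/\varepsilon$, $h=2$ and $d=\lceil96\log v\rceil$.

### 3.2 Operations of Bounded Size

Our operations request many objects, and this is necessary. Suppose every operation requests at most $r$ objects, and replace each one by a star of pairs. The number of separated pairs lies between the cost of the operation and $r-1$ times that cost. The algorithm of [12] then gives ratio $O(r\sqrt{\log t\log n})$ with slack two. Theorem 2 therefore concerns large aggregations and says nothing about short keyword queries.

### 3.3 Exact Capacities

Minimum $k$-Union asks for $k$ sets from a given list whose union is as small as possible [3]. Minimum Hypergraph Bisection asks for two equal halves of the vertex set that cut as few hyperedges as possible. We allow repeated hyperedges.

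**Theorem 3** *For every fixed $\varepsilon\in(0,1)$, neither problem has a polynomial-time $2^{(\log N)^{1-\varepsilon}}$-approximation on inputs of size $N$, unless NP has quasi-polynomial-time algorithms.*

**Proof:** For Minimum $k$-Union, represent each object by the set of operations that request it, and take $k=t/n$. In case 1 of Theorem 1, the objects of some node have a union of size at most $|\mathcal Q|/G$. In case 2, every choice has a union of size at least $(1-1/G)|\mathcal Q|$.

For bisection we pad the instance, in the manner of [18]. Add vertex sets $W_1$ and $W_2$ of sizes $2t-t/n$ and $t+t/n$. Make each of them a hyperedge, repeated $|\mathcal Q|$ times. Add one fixed vertex of $W_2$ to every operation, and make the operations hyperedges too. A bisection that splits $W_1$ or $W_2$ costs at least $|\mathcal Q|$. Any other bisection puts exactly $t/n$ objects with $W_1$ and cuts exactly the operations that request them.

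In both problems the gap is at least $G-1$, and the size grows polynomially. The parameters of Theorem 2(a) finish the proof. ■

## 4 Summary

Spare capacity makes correlation-aware placement approximable for two-object operations. We have shown that it does not do so for the fan-out of operations of unrestricted size. Unless NP has quasi-polynomial-time algorithms, the approximation ratio times the capacity violation cannot be bounded by $2^{(\log N)^{1-\varepsilon}}$, even for unit-size objects and identical nodes. We have not shown that P ≠ NP suffices for this conclusion, or that the factor can be raised to a fixed power of $N$.
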